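\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}

\begin{document}
\title{The Value of Codebook Information over Many Blocks when Rate is above Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a discrete memoryless channel is studied when one random constant-composition codebook, of block length $n$ and rate $R$, is used for $e^{n\beta}$ blocks. Above capacity, knowing the codebook hardly helps in compressing one output block. We ask how much it helps in compressing all of them together. For every finite-alphabet channel with distinct rows, and all $R>0$ and $\beta\ge0$, the exact exponent of the reduction in entropy is found in single-letter form. The formula joins a soft-covering exponent to a matrix power sum, and it shows that the reduction can grow as a fractional power of the number of blocks. For rates below a limit set by the linear dependencies among the rows of the channel, the point where the exponent stops growing is a sharp threshold for recovering almost all the codewords from the outputs alone.
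\end{abstract}

\section{Introduction}

When a random codebook has rate above capacity, the channel output carries almost no trace of which codebook was drawn. Wu and Xie \cite{WuXie} described this as an equipartition property of the output. They concluded that a relay in the compress-and-forward scheme \cite{CoverElGamal} needs the same rate to compress its observation losslessly, whether or not it uses the source's codebook.

That conclusion concerns one block. A codebook, however, is drawn once and then used again and again, so the faint trace that it leaves is the same in every block. In this paper, we ask how these traces add up: \emph{how much is the codebook worth to a relay that has $B$ blocks to compress?}

We answer this at the level of exponents, for random constant-composition codebooks and every finite-alphabet channel with distinct rows. If the rate is $R$ and $B=\lceil e^{n\beta}\rceil$, then the codebook lowers the entropy of the observations by $e^{nJ(R,\beta)+o(n)}$ nats, where $J$ has a single-letter form. One might expect the saving to grow in proportion to $B$ until the whole codebook has been revealed. This fails already for the binary symmetric channel. At high rates there is an intermediate phase, in which the coarse features of the codebook have been learned and the finer ones are still hidden by the noise. We also show that, for $R$ below an explicit limit $R_\infty$, the codewords become recoverable at the value of $\beta$ where $J$ reaches $R$.

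The case of one block belongs to the theory of soft covering \cite{Wyner}, \cite{HanVerdu}, \cite{Hayashi}. Its exact exponent, which is our case $\beta=0$, was found by Bastani Parizi, Telatar and Merhav \cite{PTM}. For many blocks, the closest work that we know is that of Romanov, Bendory and Ordentlich \cite{RBO}, on learning a random spherical codebook of $N$ words through a Gaussian channel. They showed that below capacity this is essentially as easy as when the messages are known. Above capacity, at positive rate, they showed that it takes at least order $\sqrt{\log N/\log\log N}$ times more blocks. Their converse multiplies the one-block information by $B$. For the binary symmetric and erasure channels, recovering the codewords is an average-case form of population recovery. In that problem a polynomial in $N$ and $n$ is known to be enough blocks \cite{DST}, and sharp worst-case results are known when the support size is unrestricted \cite{PSW}. These works do not give the exponent of the information over many blocks, or the recovery threshold of a random codebook above capacity.

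Our proofs borrow several known ideas. The upper bound combines Hayashi's soft-covering estimate \cite{Hayashi} with a covering argument of the kind used by Yang and Barron \cite{YangBarron}. The lower bound uses linear estimators, as in \cite{PSW}, built from a smoothed version of Schumacher's typical subspace \cite{Schumacher}.

Section \ref{S:pre} sets up the model and the exponents, and Section \ref{S:main} states the results. The proofs occupy Sections \ref{S:upper}, \ref{S:lower} and \ref{S:recover}. Section \ref{S:relay} returns to the relay and evaluates the exponents for the binary symmetric channel.

\section{Preliminaries}\label{S:pre}

Logarithms are natural. The channel $(\mathcal X,W(y|x),\mathcal Y)$ has finite alphabets with $|\mathcal X|\ge2$. Its rows $W(\cdot|x)$ are pairwise distinct, and output letters that never occur are deleted. The input distribution $P$ has positive rational entries, and $n\to\infty$ along the multiples of their common denominator. These assumptions hold throughout the paper.

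The quantities $H_0(X)$ and $I_0(X;Y)$ are computed under $P(x)W(y|x)$. Bold letters denote sequences of length $n$. Functions of letters are extended to sequences by taking products, and vectors by taking tensor products.

\subsection{Repeated Use of a Codebook}

Let $T$ be the set of input sequences of type $P$. With $\Gamma_n:=(n+1)^{|\mathcal X|}$, we have $e^{nH_0(X)}/\Gamma_n\le|T|\le e^{nH_0(X)}$. Let $\X$ be uniform on $T$, and put
\[
N:=\lceil e^{nR}\rceil,\qquad B:=\lceil e^{n\beta}\rceil .
\]
The codebook $\Cb=(\X(1),\dots,\X(N))$ consists of independent copies of $\X$. In each of $B$ blocks, an independent uniform message is sent with this codebook. Given $\Cb$, the outputs $\Y^B=(\Y_1,\dots,\Y_B)$ are therefore i.i.d.\ with distribution
\[
p_{\Cb}(\y):=\frac1N\sum_{w=1}^N W(\y|\X(w)).
\]
We write $\bar p(\y):=\E\,W(\y|\X)$ for its ensemble average.

\begin{definition}
The value of the codebook information is
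\[
\I_n(R,\beta):=H(\Y^B)-H(\Y^B|\Cb)=I(\Cb;\Y^B).
\]
\end{definition}

\subsection{The Exponents}

Let $\A$ be the set of positive functions $a$ on $\mathcal X$ with $\sum_xP(x)\log a(x)=0$. For $a,b\in\A$, define an output measure, vectors in $\mathbb R^{\mathcal Y}$, and a matrix by
\[
q_a(y):=\sum_xP(x)a(x)W(y|x),\quad
\psi_x(y):=\frac{W(y|x)}{\sqrt{q_a(y)}},\quad
\sigma_{a,b}:=\sum_xP(x)b(x)\psi_x\psi_x^{\top}.
\]
Every $\x\in T$ has $a(\x)=1$, so $1/|T|\le\Gamma_nP(\x)a(\x)$, and likewise for $b$. Summing over $\x$ gives
\begin{equation}\label{E:dom}
\bar p(\y)\le\Gamma_n\,q_a(\y),\qquad
\E[\psi_{\X}\psi_{\X}^\top]\preceq\Gamma_n\,\sigma_{a,b}^{\otimes n}.
\end{equation}

\begin{definition}
For $a\in\A$, let
\[
\Lambda_a(t):=
\begin{cases}
\displaystyle\sum_xP(x)\log\sum_yW(y|x)^{1+t}q_a(y)^{-t},&0\le t\le1,\\[2mm]
\displaystyle\min_{b\in\A}\ t\log\tr\big(\sigma_{a,b}^{1/t}\big),&t\ge1.
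\end{cases}
\]
\end{definition}

The minimum exists, since the objective is at least $\log\tr\sigma_{a,b}$, which tends to infinity as $b$ leaves the compact subsets of $\A$. The two expressions agree at $t=1$ by the inequality of arithmetic and geometric means.

\begin{definition}
Let
\begin{align*}
J_a(R,\beta)&:=\min\left\{R,\ \inf_{t>0}\frac{\beta-\min(t,1)R+\Lambda_a(t)}{\max(t,1)}\right\},&
J(R,\beta)&:=\sup_{a\in\A}J_a(R,\beta),\\
E_a(R)&:=\sup_{t>0}\,[\,tR-\Lambda_a(t)\,],&
E(R)&:=\inf_{a\in\A}E_a(R).
\end{align*}
\end{definition}

By continuity, $t=0$ may be included in these formulas. Comparing them for each $t$, we see that
\begin{equation}\label{E:sat}
J_a(R,\beta)=R\quad\text{if and only if}\quad\beta\ge R+E_a(R).
\end{equation}

\begin{definition}
Call a set of input letters independent if their rows in $W$ are linearly independent. Let $\Pi$ be the convex hull of the indicator vectors of the independent sets, and let
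\[
R_\infty:=\max_{\pi\in\Pi}\sum_xP(x)\log\frac{\pi(x)}{P(x)}.
\]
\end{definition}

Thus $H_0(X)-R_\infty$ is the analogue of K\"orner's graph entropy \cite{Korner} for linear independence. Since $\pi\le1$, we have $R_\infty\le H_0(X)$, with equality exactly when all the rows of $W$ are linearly independent. The following lemma is proved in Appendix \ref{A:prop}.

\begin{lemma}\label{L:slope}
For each $a\in\A$, $\Lambda_a(t)-tR_\infty$ is bounded on $t\ge1$.
\end{lemma}

\section{Main Results}\label{S:main}

We have three theorems. The first is proved in Sections \ref{S:upper} and \ref{S:lower}, the second in Section \ref{S:recover}, and the third in Appendix \ref{A:prop}.

\begin{theorem}\label{T:value}
For all $R>0$ and $\beta\ge0$,
\[
\lim_{n\to\infty}\frac1n\log\I_n(R,\beta)=J(R,\beta).
\]
\end{theorem}

In the next theorem, a list is a subset $\hat{\mathcal C}\subseteq T$ computed from $\Y^B$ by an observer who knows $P$, $W$ and $N$. In set operations, $\Cb$ stands for its set of codewords.

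\begin{theorem}\label{T:recover}
Let $0<R<H_0(X)$.
\begin{enumerate}
\item If $\beta<R+E(R)$, then $J(R,\beta)<R$. Moreover, every list of at most $2N$ words has $\Pr(\X(1)\in\hat{\mathcal C})\to0$.
\item If $R<R_\infty$ and $\beta>R+E(R)$, then there is a list with $\E|\hat{\mathcal C}\,\triangle\,\Cb|=o(N)$, and
\[
\I_n(R,\beta)=nN\,[H_0(X)-R+o(1)].
\]
If in addition $R<H_0(X)/2$, this list satisfies $\Pr(\hat{\mathcal C}=\Cb)\to1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T:prop}
Let $R>0$ and $\beta\ge0$.
\begin{enumerate}
\item If $R\le I_0(X;Y)$, then $E(R)=0$ and $J(R,\beta)=\min\{R,\beta\}$.
\item If $R>I_0(X;Y)$, then $E(R)>0$ and $J(R,\beta)<\beta$.
\item $E(R)$ is finite if and only if $R\le R_\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
There are thus two critical rates. Above $I_0(X;Y)$, recovery needs exponentially many blocks per codeword. For $R_\infty<R<H_0(X)$, no exponential number of blocks suffices. Theorem \ref{T:recover} does not decide recovery at $\beta=R+E(R)$, and its second part excludes $R=R_\infty$. The list is found by examining all of $T$, and we make no claim about efficient computation.
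\end{remark}

\section{Upper Bound on the Value of Codebook Information}\label{S:upper}

We treat each output type separately. The first lemma identifies $\bar p$ on a type class, and the second bounds the information that the class can carry.

\begin{lemma}\label{L:output}
For every $\gamma>0$ there is a finite set $\A_\gamma\subset\A$ such that, for all $n$ and all $\y$ with $\bar p(\y)>0$,
\[
\bar p(\y)\ge e^{-n\gamma}\min_{a\in\A_\gamma}q_a(\y).
\]
\end{lemma}

\begin{IEEEproof}
We use Gurvits' form of the van der Waerden inequality \cite{Gurvits}: every nonnegative $n\times n$ matrix $M$ satisfies
\[
\frac{\operatorname{per}M}{n!}\ge\inf\Big\{\prod_{i=1}^n\frac1n\sum_{j=1}^nM_{ij}z_j:\ z_j>0,\ \prod_jz_j=1\Big\}.
\]
Fix $\x\in T$ and take $M_{ij}=W(y_i|x_j)$. The left side is then $\bar p(\y)$. Given $z$, let $a(u)$ be the geometric mean of the $z_j$ with $x_j=u$. Then $a\in\A$ and $\frac1n\sum_jM_{ij}z_j\ge q_a(y_i)$. Hence, if $\y$ has type $Q$,
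\[
\frac1n\log\bar p(\y)\ge\varphi(Q):=\inf_{a\in\A}\sum_yQ(y)\log q_a(y).
\]

If $\bar p(\y)>0$, then $Q$ lies in the polytope $\mathcal Q$ of distributions $\sum_xP(x)V(\cdot|x)$, where $V$ is a channel that vanishes wherever $W$ does. For such $Q$, the bound $q_a(y)\ge P(x)a(x)W(y|x)$ gives
\[
\varphi(Q)\ge\sum_{x,y}P(x)V(y|x)\log[P(x)W(y|x)]>-\infty .
\]
As an infimum of linear functions, $\varphi$ is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous \cite[Theorems 10.2 and 20.5]{Rockafellar}. Therefore the sets $\{Q\in\mathcal Q:\sum_yQ(y)\log q_a(y)<\varphi(Q)+\gamma\}$, $a\in\A$, form an open cover of $\mathcal Q$. A finite subcover gives $\A_\gamma$.
\end{IEEEproof}

Let $S$ range over the type classes of $\mathcal Y^n$ with $\mu_S:=\bar p(S)>0$. By symmetry, $W(S|\x)=\mu_S$ for all $\x\in T$. Also by symmetry, both $\bar p(\y)$ and
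\[
\chi_S:=\E[W(\y|\X)^2]/\bar p(\y)^2
\]
are constant on $S$. Define $\phi_{\x}\in\mathbb R^S$ by $\phi_{\x}(\y):=W(\y|\x)/\sqrt{\bar p(\y)}$, and let $A_S:=\E[\phi_{\X}\phi_{\X}^\top]$. Finally, put
\[
U_S(t):=
\begin{cases}
BN^{-t}\sum_{\y\in S}\E[W(\y|\X)^{1+t}]\,\bar p(\y)^{-t},&0<t\le1,\\[1mm]
\tr\big[(BA_S/N)^{1/t}\big],&t>1.
\end{cases}
\]

\begin{lemma}\label{L:block}
Fix $t_0>0$ and choose any $t_S\ge t_0$ for each class. Then
\[
\I_n(R,\beta)\le c\,n^3\min\Big\{N,\ \sum_SU_S(t_S)\Big\}+Be^{-n^2/8},
\]
where $c$ depends only on $|\mathcal X|$, $\beta$ and $t_0$.
\end{lemma}

\begin{IEEEproof}
Since $\I_n\le N\log|T|$, we may assume that $\sum_SU_S(t_S)<N/n^2$.

Let $d(p,r):=p\log(p/r)-p+r\ge0$. For any function $\Phi$ of $\Cb$, and any positive numbers $r(\y)$ determined by $\Phi$,
\begin{align}
\I_n&\le H(\Phi)+B\,I(\Cb;\Y_1|\Phi)\label{E:two1}\\
&\le H(\Phi)+\sum_SB\sum_{\y\in S}\E\,d(p_{\Cb}(\y),r(\y)).\label{E:two2}
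\end{align}
Here (\ref{E:two1}) holds because the blocks are independent given $\Cb$. In (\ref{E:two2}) there is equality for $r=\hat p:=\E[p_{\Cb}|\Phi]$, and any other choice adds the terms $B\,\E\,d(\hat p(\y),r(\y))\ge0$. We now choose $\Phi$ and $r$ class by class.

\emph{Classes with $t=t_S\le1$.} Take $r=\bar p$. Jensen's inequality over $\X(2),\dots,\X(N)$, and then $\log(1+z)\le z^t/t$, give
\[
\E\,d(p_{\Cb}(\y),\bar p(\y))
\le\E\Big[W(\y|\X)\log\Big(1+\frac{W(\y|\X)}{N\bar p(\y)}\Big)\Big]
\le\frac{\E[W(\y|\X)^{1+t}]}{t\,N^t\bar p(\y)^t}.
\]
The class contributes at most $U_S(t)/t_0$ to (\ref{E:two2}).

\emph{Classes with $t=t_S>1$ and $\chi_S>N/n^2$.} Again take $r=\bar p$. Since $p_{\Cb}\le|T|\bar p$, the contribution is at most $B\mu_S\log|T|$. For a unit vector $f\in\mathbb R^S$, the Cauchy--Schwarz inequality gives
\[
f^\top A_Sf\le\E\Big[W(S|\X)\sum_{\y\in S}\frac{W(\y|\X)}{\bar p(\y)}f(\y)^2\Big]=\mu_S .
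\]
So the eigenvalues of $A_S$ are at most $\mu_S$, and their sum is $\mu_S\chi_S$. It follows that
\[
U_S(t)\ge(B\mu_S/N)^{1/t}\chi_S\ge\min\{B\mu_S,N\}/n^2 .
\]
As $U_S(t)<N/n^2$, the contribution is at most $n^2U_S(t)\log|T|$.

\emph{Classes with $t=t_S>1$ and $\chi_S\le N/n^2$.} Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A_S$, and let $k$ of them exceed $N/B$. Then
\[
k+\frac BN\sum_{j>k}\lambda_j=\sum_j\min\{1,B\lambda_j/N\}\le U_S(t).
\]
Expand $\phi_{\Cb}:=\frac1N\sum_w\phi_{\X(w)}$ in an orthonormal eigenbasis of $A_S$. Its $j$th coordinate has variance at most $\lambda_j/N$. Round the first $k$ coordinates to multiples of $B^{-1/2}$ and include them in $\Phi$. Since $\|\phi_{\x}\|^2\le|T|$, this adds at most $k\log(2\sqrt{B|T|}+3)=O(n)\,U_S(t)$ to $H(\Phi)$.

Let $\tilde\phi$ have these rounded coordinates, with the other coordinates set to their means. Put $\tilde p(\y):=\sqrt{\bar p(\y)}\,\tilde\phi(\y)$. Then
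\[
B\sum_{\y\in S}\frac{\E(p_{\Cb}(\y)-\tilde p(\y))^2}{\bar p(\y)}=B\,\E\|\phi_{\Cb}-\tilde\phi\|^2\le U_S(t).
\]
Take $r=\max\{\tilde p,\bar p/2\}$. From $d(p,r)\le(p-r)^2/r$ we obtain
\[
d(p_{\Cb},r)\le4(p_{\Cb}-\tilde p)^2/\bar p+\bar p\,\mathbb I(p_{\Cb}<\bar p/2).
\]
The mean of $N$ independent copies of a variable $Z\ge0$ falls below $\E Z/2$ with probability at most $\exp(-N(\E Z)^2/(8\E Z^2))$ \cite{Maurer}. Thus $\Pr(p_{\Cb}(\y)<\bar p(\y)/2)\le e^{-n^2/8}$, and the class contributes at most $O(n)\,U_S(t)+B\mu_Se^{-n^2/8}$ in all.

Summing over the classes proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{T:value}]
Fix $\gamma>0$. For each class $S$, Lemma \ref{L:output} gives $a\in\A_\gamma$ with $q_a/\bar p\le e^{n\gamma}$ on $S$. For $t\le1$, extending the sum in $U_S(t)$ to all $\y$ gives
\[
U_S(t)\le2\exp\{n[\beta+\gamma-tR+\Lambda_a(t)]\}.
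\]
For $t>1$, note that $q_a/\bar p$ is constant on $S$. So $A_S$ is this constant times a principal submatrix of $\E[\psi_{\X}\psi_{\X}^\top]$. By (\ref{E:dom}) and the min-max principle for eigenvalues, with the minimizing $b$,
\[
U_S(t)\le2\Gamma_n\exp\{n[\beta+\gamma-R+\Lambda_a(t)]/t\}.
\]
For each of the finitely many $a\in\A_\gamma$, fix a $t>0$ that comes arbitrarily close to the infimum in $J_a(R,\beta+\gamma)$. There are polynomially many classes, so Lemma \ref{L:block} yields
\begin{equation}\label{E:upper}
\limsup_{n\to\infty}\frac1n\log\I_n(R,\beta)\le\max_{a\in\A_\gamma}J_a(R,\beta+\gamma).
\end{equation}
The right side is at most $J(R,\beta)+\gamma$, and $\gamma$ is arbitrary.
\end{IEEEproof}

\section{Detecting a Codeword from the Outputs}\label{S:lower}

For the lower bound, we attach to each $\x\in T$ a real function $g_{\x}$ on $\mathcal Y^n$ that responds to $\x$ and hardly at all to distant inputs. Its mean and second moment under the input $\x'\in T$ are
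\[
K(\x,\x'):=\sum_{\y}W(\y|\x')g_{\x}(\y),\qquad
L(\x,\x'):=\sum_{\y}W(\y|\x')g_{\x}(\y)^2 .
\]
Call $\x$ and $\x'$ \emph{near} if their Hamming distance is less than $\sqrt n$, and \emph{far} otherwise. Each word of $T$ is near $v_n=e^{o(n)}$ words of $T$.

\begin{lemma}\label{L:detector}
Fix $a\in\A$, $R>0$, $\beta\ge0$ and $\gamma>0$, and write $J_a=J_a(R,\beta)$. There is $\rho\in(0,1)$ such that, for all large $n$, there are functions $g_{\x}$ with the following properties for all $\x,\x'\in T$.
\begin{enumerate}
\item $K(\x,\x)=1$; $|K(\x,\x')|\le\rho$ if $\x'\ne\x$; and $|K(\x,\x')|\le n^{-2}$ if $\x'$ is far from $\x$.
\item $\E[K(\x,\X)^2]\le e^{-n(J_a-\gamma)}$.
\item Both $L(\x,\x')$ and $e^{nR}\,\E L(\x,\X)$ are at most $e^{n(\beta-J_a+\gamma)}$.
\end{enumerate}
\end{lemma}

The functions will be products over the $n$ letters, cut off by a Gaussian window. For $\eta>0$, let $\Theta$ be normal with mean $0$ and variance $1/(\eta n)$, and let
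\[
\omega(\xi):=e^{-\xi^2/(2\eta n)}=\E\,e^{\mathrm i\Theta\xi}.
\]
For all real $s$ and $\xi$,
\begin{equation}\label{E:window}
e^{s\xi}\omega(\xi)^2\le e^{s\xi}\omega(\xi)\le e^{s^2\eta n/2}.
\end{equation}
The next lemma will supply property 1).

\begin{lemma}\label{L:kernel}
For $u,v\in\mathcal X$, let $k_\theta(u,v)$ be a Lipschitz function of $\theta\in\mathbb R$ that does not depend on $n$. Suppose that $|k_\theta(u,v)|\le1$, and that $|k_0(u,v)|<1$ for $u\ne v$. Suppose also that $k_\theta(u,u)=\E\,e^{\mathrm i\theta\xi_u}$ for bounded random variables with $\sum_uP(u)\E\xi_u=0$. Put
\[
K_0(\x,\x'):=\E\prod_{i=1}^nk_\Theta(x_i,x_i').
\]
Then there are $\kappa>0$ and $\rho_0<1$ such that, for large $n$ and distinct $\x,\x'\in T$,
\[
K_0(\x,\x)\ge\kappa,\qquad|K_0(\x,\x')|\le\rho_0K_0(\x,\x),
\]
and $|K_0(\x,\x')|\le n^{-3}$ if $\x$ and $\x'$ are far.
\end{lemma}

\begin{IEEEproof}
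We have $K_0(\x,\x)=\E\,\omega(\xi)$, where $\xi$ is a sum of independent copies of $\xi_{x_1},\dots,\xi_{x_n}$. Since $\E\xi=0$ and $\E\xi^2=O(n)$, Jensen's inequality gives $K_0(\x,\x)\ge\exp(-\E\xi^2/(2\eta n))\ge\kappa$.

Choose $\theta_0>0$ and $\rho_1<1$ such that $|k_\theta(u,v)|\le\rho_1$ for $u\ne v$ and $|\theta|\le\theta_0$. Let $D$ be the set of positions where $\x$ and $\x'$ differ. Then
\[
|K_0(\x,\x')|\le\rho_1^{|D|}+2e^{-\theta_0^2\eta n/2}.
\]
For large $n$, this is at most $n^{-3}$ for far pairs, and at most $\kappa/2$ when $|D|$ exceeds a suitable constant.

For bounded $|D|$, replace $k_\Theta$ by $k_0$ at the positions in $D$, in both $K_0(\x,\x')$ and $K_0(\x,\x)$. Each changes by $O(\E|\Theta|)=o(1)$. Hence
\[
K_0(\x,\x')=K_0(\x,\x)\prod_{i\in D}k_0(x_i,x_i')+o(1),
\]
and $\rho_0=(1+\rho_1)/2$ works in all cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{L:detector}]
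Write $q=q_a$ and $\Lambda=\Lambda_a$. By the definition of $J_a$, we have $J_a\le R$ and
\begin{align}
tR-\Lambda(t)&\le\beta-J_a\qquad(0\le t\le1),\label{E:low}\\
tJ_a-\Lambda(t)&\le\beta-R\qquad\ (t\ge1).\label{E:high}
\end{align}
It suffices to find functions that satisfy 2) and 3) with $3\gamma$ in place of $\gamma$, and for which $K$ differs by a uniformly exponentially small amount from a kernel $K_0$ of Lemma \ref{L:kernel}. Dividing $g_{\x}$ by $K(\x,\x)$ then gives 1) and costs only a constant factor elsewhere, and $\gamma$ is arbitrary.

In each case below, a parameter $t$ is chosen first. Then $\eta$ is chosen so small that $\max(t,1)^2\eta\le\gamma$. The symbol $\lesssim$ hides a factor $\Gamma_ne^{n\gamma/2}$, which covers the losses in (\ref{E:dom}) and (\ref{E:window}). Put $\ell(u,y):=\log[W(y|u)/q(y)]$ when $W(y|u)>0$.

\subsection{When $R<\Lambda'(1^-)$}

On $[0,1]$, $\Lambda$ is smooth and convex with $\Lambda(0)=0$. There is $t\in(0,1)$ such that
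\[
h:=\Lambda'(t)\ge R,\qquad th-\Lambda(t)\le\beta-J_a+\gamma .
\]
Indeed, if $\Lambda'(0)<R$, solve $\Lambda'(t)=R$ and use (\ref{E:low}). Otherwise take $t$ small and use (\ref{E:low}) at $0$.

Let $g_{\x}(\y):=0$ if $W(\y|\x)=0$. Otherwise put $\xi:=\sum_i\ell(x_i,y_i)-nh$ and
\[
g_{\x}(\y):=e^{-n\Lambda(t)}\Big(\frac{W(\y|\x)}{q(\y)}\Big)^t\omega(\xi)=e^{n[th-\Lambda(t)]}e^{t\xi}\omega(\xi).
\]
Let $z_u:=\sum_yW(y|u)^{1+t}q(y)^{-t}$, so that $\prod_iz_{x_i}=e^{n\Lambda(t)}$ on $T$. Then $K=K_0$ with
\[
k_\theta(u,v)=z_u^{-\frac t{1+t}}z_v^{-\frac1{1+t}}\sum_{y:\,W(y|u)>0}W(y|v)\,e^{t\ell(u,y)+\mathrm i\theta(\ell(u,y)-h)}.
\]
H\"older's inequality gives $|k_\theta(u,v)|\le1$. The inequality is strict for $u\ne v$, because distinct rows are not proportional. Also, $k_\theta(u,u)$ is the characteristic function of $\ell(u,\cdot)-h$ under the channel
\[
W_t(y|u):=W(y|u)^{1+t}q(y)^{-t}/z_u,
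\]
and the means average to $\Lambda'(t)-h=0$. So Lemma \ref{L:kernel} applies.

Since $0\le K\le1$ and $q(\y)g_{\x}(\y)=W_t(\y|\x)e^{-nh-\xi}\omega(\xi)$, we get
\[
\E[K(\x,\X)^2]\le\E K(\x,\X)\le\Gamma_n\sum_{\y}q(\y)g_{\x}(\y)\lesssim e^{-nh}\le e^{-nR}.
\]
This gives 2). Property 3) follows from the same display, together with $L\le K\max_{\y}g_{\x}(\y)$ and $g_{\x}\lesssim e^{n[th-\Lambda(t)]}$.

\subsection{When $R\ge\Lambda'(1^-)$}

By (\ref{E:high}) and Lemma \ref{L:slope}, $h_0:=J_a-\gamma$ is less than $R_\infty$. Hence
\[
th_0-t\log\tr\big(\sigma_{a,b}^{1/t}\big)
\]
tends to $-\infty$ as $t\to\infty$, uniformly in $b$, and so attains its maximum over $t\ge1$ and $b\in\A$. Fix a maximizer $(t,b)$. We work on the span of the vectors $\psi_u$, where $\sigma:=\sigma_{a,b}$ is positive definite. Put
\[
\nu:=\frac{\sigma^{1/t}}{\tr\sigma^{1/t}},\qquad h:=-\tr(\nu\log\nu),\qquad M:=\nu\sigma^{-1}=e^{-\Lambda(t)}\nu^{1-t}.
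\]

We use the two optimality conditions. The derivative of $t\log\tr\sigma^{1/t}$ in $t$ is $h$. Thus $h\ge h_0$, with equality if $t>1$. Its derivative in $\log b(u)$ is $P(u)b(u)\psi_u^\top M\psi_u$. These derivatives sum to one, and by the Lagrange condition they are proportional to $P(u)$. Therefore the vectors $f_u:=\sqrt{b(u)}\,M^{1/2}\psi_u$ satisfy
\begin{equation}\label{E:frame}
\|f_u\|=1,\qquad\sum_uP(u)f_uf_u^\top=\nu .
\end{equation}
No two of them are parallel, because the rows of $W$ are distinct.

Let $\Xi:=-\log\nu^{\otimes n}-nh$, so that
\[
\nu^{\otimes n}=e^{-nh}e^{-\Xi},\qquad M^{\otimes n}=e^{n[(t-1)h-\Lambda(t)]}e^{(t-1)\Xi}.
\]
Define the positive semidefinite matrix $F:=M^{\otimes n}\omega(\Xi)$, extended by zero to all of $\mathbb R^{\mathcal Y^n}$, and set
\[
g_{\x}(\y):=(F\psi_{\x})(\y)/\sqrt{q(\y)}.
\]
Since $b(\x)=1$ on $T$, we have $K(\x,\x')=\psi_{\x'}^\top F\psi_{\x}=f_{\x'}^\top\omega(\Xi)f_{\x}$. Thus $K=K_0$ with
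\[
k_\theta(u,v)=e^{-\mathrm i\theta h}f_v^\top\nu^{-\mathrm i\theta}f_u .
\]
Here $k_\theta(u,u)$ is the characteristic function of the spectral measure of $-\log\nu-h$ at $f_u$. By (\ref{E:frame}), the means of these measures average to zero, so Lemma \ref{L:kernel} applies.

As in (\ref{E:dom}), $\E[f_{\X}f_{\X}^\top]\preceq\Gamma_n\nu^{\otimes n}$. Therefore
\begin{align}
\E[K(\x,\X)^2]&\le\Gamma_n\,f_{\x}^\top\nu^{\otimes n}\omega(\Xi)^2f_{\x}\lesssim e^{-nh}\le e^{-nh_0},\label{E:K2}\\
\E L(\x,\X)&\le\Gamma_n\sum_{\y}q(\y)g_{\x}(\y)^2=\Gamma_n\,f_{\x}^\top M^{\otimes n}\omega(\Xi)^2f_{\x}\nonumber\\
&\lesssim e^{n[(t-1)h-\Lambda(t)]}\le e^{n(\beta-R-h_0)}.\label{E:EL}
\end{align}
The last step follows from $(t-1)h=(t-1)h_0$ and (\ref{E:high}). It remains to bound $L(\x,\x')$ for each $\x'$.

\emph{Suppose $t>1$.} By the Cauchy--Schwarz inequality, $(F\psi_{\x})(\y)^2\le F_{\y\y}K(\x,\x)\le F_{\y\y}$. Since $F$ commutes with permutations of the positions, $F_{\y\y}/q(\y)$ depends only on the type of $\y$. Its mean is then the same under every input in $T$. Hence
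\[
L(\x,\x')\le\sum_{\y}\bar p(\y)\frac{F_{\y\y}}{q(\y)}\le\Gamma_n\tr F
=\Gamma_ne^{n[th-\Lambda(t)]}\tr\big(\nu^{\otimes n}e^{t\Xi}\omega(\Xi)\big)\lesssim e^{n(\beta-R)},
\]
where we used $h=h_0$ and (\ref{E:high}). As $J_a\le R$, this gives 3).

\emph{Suppose $t=1$.} Now we truncate. Put $\tau:=e^{n[R+2\gamma-\Lambda(1)]}$, which is at most $e^{n(\beta-J_a+2\gamma)}$ by (\ref{E:low}). For the untruncated functions,
\begin{equation}\label{E:norms}
\sum_{\y}q(\y)g_{\x}(\y)^2\le e^{-n\Lambda(1)},\qquad\sum_{\y}\frac{W(\y|\x')^2}{q(\y)}=e^{n\Lambda(1)}.
\end{equation}
Replace $g_{\x}$ by $g_{\x}\mathbb I(|g_{\x}|\le\tau)$. Then (\ref{E:EL}) still holds. By (\ref{E:norms}) and the Cauchy--Schwarz inequality, the new $L(\x,\x')$ is at most $\tau\sum_{\y}W(\y|\x')|g_{\x}(\y)|\le\tau$. This gives 3).

The truncation changes $K(\x,\x')$ by at most
\[
\Delta(\x,\x'):=\sum_{\y}W(\y|\x')\,|g_{\x}(\y)|\,\mathbb I(|g_{\x}(\y)|>\tau)\le1 .
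\]
The terms with $W(\y|\x')\le e^{n(R+\gamma)}q(\y)$ sum to at most $e^{n(R+\gamma)}e^{-n\Lambda(1)}/\tau=e^{-n\gamma}$. By (\ref{E:norms}) and the Cauchy--Schwarz inequality, the other terms sum to at most
\[
\Pr\Big(\sum_i\ell(x_i',Y_i)>n(R+\gamma)\Big)^{1/2},
\]
where the $Y_i$ are independent with laws proportional to $W(\cdot|x_i')^2/q$. The sum inside has bounded terms and mean $n\Lambda'(1^-)\le nR$. By Hoeffding's inequality, $\Delta$ is therefore uniformly exponentially small. Finally,
\[
\E[\Delta(\x,\X)^2]\le\E\Delta(\x,\X)\le\Gamma_ne^{-n\Lambda(1)}/\tau\le\Gamma_ne^{-nR},
\]
so 2) follows from (\ref{E:K2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{T:value}]
Take the functions of Lemma \ref{L:detector} and put $m(\x):=\E K(\x,\X)$. By 1), $|m(\x)|\le n^{-2}+v_n/|T|\to0$. Consider the statistic
\[
Z(\x):=\frac NB\sum_{j=1}^Bg_{\x}(\Y_j)-Nm(\x).
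\]
Given $\Cb$, it has mean $\sum_w[K(\x,\X(w))-m(\x)]$ and variance at most $\frac NB\sum_wL(\x,\X(w))$. Let $\X'$ be uniform on $T$ and independent of everything else. Then
\[
\E Z(\X(1))=1-o(1),\qquad\E Z(\X')=0 .
\]
By 2), 3) and $J_a\le R$, both variables have second moment at most
\[
2+\max_{\x,\x'}\Big\{N\,\E[K(\x,\X)^2]+\frac NB\big[L(\x,\x')+N\,\E L(\x,\X)\big]\Big\}\le10\,e^{n(R-J_a+\gamma)}.
\]

Let $p_1$ and $p_2$ be the laws of $(\X(1),\Y^B)$ and $(\X',\Y^B)$. The Cauchy--Schwarz inequality gives
\[
(\E_{p_1}Z-\E_{p_2}Z)^2\le2\,(\E_{p_1}Z^2+\E_{p_2}Z^2)\sum(\sqrt{p_1}-\sqrt{p_2})^2 .
\]
The last sum is at most $D(p_1\|p_2)=I(\X(1);\Y^B)$. Since the codewords are independent,
\begin{equation}\label{E:super}
\I_n(R,\beta)\ge N\,I(\X(1);\Y^B).
\end{equation}
Hence $\I_n(R,\beta)\ge\frac{1-o(1)}{40}e^{n(J_a-\gamma)}$. Letting $\gamma\to0$ and taking the supremum over $a$ completes the proof of Theorem \ref{T:value}.
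\end{IEEEproof}

\section{Proof of Theorem \ref{T:recover}}\label{S:recover}

Apply the data processing inequality to $D(p_1\|p_2)$ and the event that the word belongs to the list. This gives, for every list,
\begin{equation}\label{E:fano}
I(\X(1);\Y^B)\ge\Pr(\X(1)\in\hat{\mathcal C})\log\frac{|T|}{\E|\hat{\mathcal C}|}-\log2 .
\end{equation}

\subsection{When $\beta<R+E(R)$}

Choose $\gamma>0$ with $\beta+\gamma<R+E(R)$. By (\ref{E:sat}), $J_a(R,\beta+\gamma)<R$ for each of the finitely many $a\in\A_\gamma$. So (\ref{E:upper}) and Theorem \ref{T:value} give $J(R,\beta)<R$, and (\ref{E:super}) gives $I(\X(1);\Y^B)\to0$. Since $|T|/(2N)\to\infty$, part 1) follows from (\ref{E:fano}).

\subsection{When $R<R_\infty$ and $\beta>R+E(R)$}

Choose $a$ with $\beta>R+E_a(R)$. Below $R_\infty$, the convex function $E_a$ is finite by Lemma \ref{L:slope}, and hence continuous. So there is $\gamma>0$ such that $R':=R+2\gamma<R_\infty$ and $\beta\ge R+E_a(R')+2\gamma$.

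Apply Lemma \ref{L:detector} with $R'$ and $\beta':=R'+E_a(R')$, for which $J_a(R',\beta')=R'$. With $L_0:=e^{n(\beta-R-\gamma)}$, the resulting functions satisfy 1) and, for large $n$,
\[
N\,\E[K(\x,\X)^2]\le2e^{-n\gamma},\qquad L(\x,\x')\le L_0,\qquad N\,\E L(\x,\X)\le L_0 .
\]
Let $\epsilon:=(1-\rho)/8$ and fix $\x\in T$. We show that each of the following three statements fails with probability $e^{-\Omega(n^2)}$.

First,
\[
\Big|\sum_w[K(\x,\X(w))-m(\x)]-\sum_{w:\,\X(w)\text{ near }\x}K(\x,\X(w))\Big|\le2\epsilon .
\]
Indeed, the variables $K(\x,\X(w))\,\mathbb I(\X(w)\text{ far from }\x)$ are independent and bounded by $n^{-2}$, with total variance at most $2e^{-n\gamma}$. By Bernstein's inequality, their sum is within $\epsilon$ of its mean with the stated probability. That mean differs from $Nm(\x)$ by at most $Nv_n/|T|\to0$.

Second, $\sum_wL(\x,\X(w))\le n^2L_0$. This is the Chernoff bound for independent variables in $[0,L_0]$ whose sum has mean at most $L_0$.

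Third, split the blocks into $n^2$ groups of size $\lfloor B/n^2\rfloor$, and let $\hat Z(\x)$ be a median of the group averages of $N[g_{\x}(\Y_j)-m(\x)]$. Then
\[
\Big|\hat Z(\x)-\sum_w[K(\x,\X(w))-m(\x)]\Big|\le\epsilon .
\]
To see this, condition on a codebook for which the second statement holds. Each term has the displayed sum as its mean, and has variance at most $Nn^2L_0\le2n^2e^{-n\gamma}B$. By Chebyshev's inequality, each group average is within $\epsilon$ of that mean with probability $1-o(1)$. Hoeffding's inequality over the groups gives the claim.

By the union bound, all three statements hold for all $\x\in T$, except with probability $e^{-\Omega(n^2)}$. Define
\[
\hat{\mathcal C}:=\{\x\in T:\hat Z(\x)>(1+\rho)/2\}.
\]
Suppose that the statements hold and that at most one $\X(w)$ is near $\x$. Then $\hat Z(\x)\ge1-3\epsilon$ if $\x$ is a codeword, and $\hat Z(\x)\le\rho+3\epsilon$ otherwise. So $\x$ is classified correctly. Counting the words that are near two or more codewords, we get
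\[
\E|\hat{\mathcal C}\,\triangle\,\Cb|\le|T|\Big(\frac{Nv_n}{|T|}\Big)^2+o(1)=e^{n[2R-H_0(X)+o(1)]}+o(1).
\]
This is $o(N)$, and it is $o(1)$ when $R<H_0(X)/2$.

With probability tending to one, no other codeword is near $\X(1)$, so $\Pr(\X(1)\in\hat{\mathcal C})\to1$. Also $\E|\hat{\mathcal C}|\le2N$ for large $n$. Thus (\ref{E:super}) and (\ref{E:fano}) give $\I_n\ge nN[H_0(X)-R-o(1)]$. Conversely, the law of the outputs depends only on the multiset of codewords, so
\[
\I_n\le\log\binom{|T|+N}{N}\le N\log\frac{e(|T|+N)}N=nN[H_0(X)-R+o(1)].
\]
This proves part 2).\hfill$\blacksquare$

\section{Compressing the Relay's Observations over Many Blocks}\label{S:relay}

Let the relay describe $\Y^B$ with a binary prefix code, in the two scenarios of \cite{WuXie}. In one, the code may depend on the source's codebook. In the other, it may depend only on the ensemble.

Measured in nats, the smallest expected lengths exceed $H(\Y^B|\Cb)$ and $H(\Y^B)$, respectively, by at most $\log2$. So whenever $J(R,\beta)>0$, using the codebook saves $e^{nJ(R,\beta)+o(n)}$ nats in total. For $R>I_0(X;Y)$, Theorem \ref{T:prop} shows that the saving per block is then still exponentially small.

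We now evaluate the exponents for the binary symmetric channel with crossover probability $\delta\in(0,1/2)$ and uniform $P$. Let $h_2$ and $d_2$ be the binary entropy and divergence, and put
\[
\lambda:=1-2\delta,\qquad r(v):=\log2+v\log\delta+(1-v)\log(1-\delta),\qquad s_1:=\frac{\lambda^2}{1+\lambda^2}.
\]
The capacity is $C=r(\delta)$. Define also
\[
R_1:=r\Big(\frac{\delta^2}{\delta^2+(1-\delta)^2}\Big),\qquad R_2:=h_2(s_1).
\]

\begin{theorem}\label{T:bsc}
For this channel, $C\le R_1\le R_2<R_\infty=\log2$, and
\[
E(R)=
\begin{cases}
0,&0<R\le C,\\
d_2(r^{-1}(R)\,\|\,\delta),&C\le R\le R_1,\\
R-\log(1+\lambda^2),&R_1\le R\le R_2,\\
2h_2^{-1}(R)\log(1/\lambda),&R_2\le R\le\log2,
\end{cases}
\]
where $h_2^{-1}$ takes values in $[0,1/2]$. If $R\le R_2$, then $J(R,\beta)=\min\{R,\beta-E(R)\}$. If $R>R_2$, then, with $s:=(\beta-R)/(2\log(1/\lambda))$,
\[
J(R,\beta)=
\begin{cases}
\beta-R+\log(1+\lambda^2),&s\le s_1,\\
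\min\{R,\ h_2(\min\{s,1/2\})\},&s\ge s_1.
\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{A:bsc}.

\begin{remark}
Let $R_2<R<\log2$. As a function of $s$, the first line of the last display is the tangent to $h_2$ at $s_1$. So for $s_1<s<h_2^{-1}(R)$, the saving is exponentially smaller than both $B\,I(\Cb;\Y_1)$ and the entropy of the codebook. This is the intermediate phase mentioned in the Introduction. One may read it as follows. A Fourier coefficient of degree $k$ of the codebook's empirical distribution typically has size about $N^{-1/2}$, and the channel multiplies it by $\lambda^k$. It rises above the sampling noise $B^{-1/2}$ when $k<sn$, and there are about $e^{nh_2(s)}$ such coefficients.
\end{remark}

\appendices

\section{Proofs of Lemma \ref{L:slope} and Theorem \ref{T:prop}}\label{A:prop}

\begin{IEEEproof}[Proof of Lemma \ref{L:slope}]
The vectors $\psi_u$ have the same linear dependencies as the rows of $W$. Given $b$, choose $u_1,u_2,\dots$ greedily: $u_j$ has the largest $b$ among the letters whose vector lies outside the span of $\psi_{u_1},\dots,\psi_{u_{j-1}}$. Let $\lambda_j$ be the $j$th largest eigenvalue of $\sigma_{a,b}$.

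On the orthogonal complement of that span, only letters with $b(u)\le b(u_j)$ contribute to the quadratic form of $\sigma_{a,b}$. Hence $\lambda_j\le c_2b(u_j)$. Also $\sigma_{a,b}\succeq b(u_j)\sum_{i\le j}P(u_i)\psi_{u_i}\psi_{u_i}^\top$, and this sum has rank $j$. Hence $\lambda_j\ge c_1b(u_j)$. The positive constants $c_1,c_2$ depend only on $a$, $P$ and $W$.

By the greedy property of matroids, the chosen letters maximize $\sum_ub(u)^{1/t}$ among independent sets. So, uniformly in $b$ and $t\ge1$,
\[
t\log\tr\sigma_{a,b}^{1/t}=t\log\max_{\pi\in\Pi}\sum_u\pi(u)b(u)^{1/t}+O(1).
\]
As $b$ ranges over $\A$, so does $b^{1/t}$. The sum $\sum_u\pi(u)b(u)$ is linear in $\pi$ and convex in $\log b$, and $\Pi$ is compact. The minimax theorem and the inequality of arithmetic and geometric means give
\[
\inf_{b\in\A}\max_{\pi\in\Pi}\sum_u\pi(u)b(u)=\max_{\pi\in\Pi}\prod_u\Big(\frac{\pi(u)}{P(u)}\Big)^{P(u)}=e^{R_\infty},
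\]
which proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T:prop}]
\emph{Part 1).} Letting $t\to0$ gives $E(R)\ge0$ and $J(R,\beta)\le\min\{R,\beta\}$. The reverse inequalities follow from the definitions once we show that $\Lambda_1(t)\ge tI_0(X;Y)$ for all $t$, where $1$ denotes $a\equiv1$.

For $t\le1$ this is Jensen's inequality. For $t\ge1$, note that $\sum_uP(u)\psi_u\psi_u^\top$ is at most the identity, by the Cauchy--Schwarz inequality. So for a unit eigenvector $f$ of $\sigma_{1,b}$ with eigenvalue $\lambda_f$, the weights $P(u)(f^\top\psi_u)^2$ sum to at most one. Concavity then gives
\[
\lambda_f^{1/t}\ge\sum_uP(u)(f^\top\psi_u)^2\,b(u)^{1/t}.
\]
Summing over an eigenbasis, we get $\tr\sigma_{1,b}^{1/t}\ge\tr\sigma_{1,b^{1/t}}\ge e^{\Lambda_1(1)}\ge e^{I_0(X;Y)}$.

\emph{Part 2).} Let $0<t<1$, and put $V(x|y):=P(x)a(x)W(y|x)/q_a(y)$, which is a distribution in $x$. Using $\sum_xP(x)\log a(x)=0$, then Jensen's inequality, and then H\"older's inequality, we get
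\begin{align*}
\Lambda_a(t)&=\sum_xP(x)\log\sum_yW(y|x)\Big(\frac{V(x|y)}{P(x)}\Big)^t\\
&\le\log\sum_{x,y}P(x)^{1-t}W(y|x)V(x|y)^t
\le\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1-t}}\Big)^{1-t}.
\end{align*}
The last expression does not depend on $a$. It vanishes at $t=0$ and has derivative $I_0(X;Y)$ there. So for $R>I_0(X;Y)$, there are $t\in(0,1)$ and $c>0$ with $tR-\Lambda_a(t)\ge c$ for all $a$. Hence $E(R)\ge c$ and $J(R,\beta)\le\beta-c$.

\emph{Part 3).} By Lemma \ref{L:slope}, each $E_a(R)$ is finite exactly when $R\le R_\infty$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T:bsc}}\label{A:bsc}

We first show that $\Lambda_a\le\Lambda_1$ for all $a$, so that $J=J_1$ and $E=E_1$. Write $a=(\alpha,1/\alpha)$ and $\bar\delta=1-\delta$. Then
\[
4q_a(0)q_a(1)=1+\delta\bar\delta(\alpha-\alpha^{-1})^2,
\]
and $z:=q_a(0)/q_a(1)$ lies between $\alpha^{-2}$ and $\alpha^2$. For $t\le1$, put $\delta_t:=\delta^{1+t}/(\delta^{1+t}+\bar\delta^{1+t})\le\delta$. Direct calculation gives
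\[
e^{2\Lambda_a(t)-2\Lambda_1(t)}
=\frac{1+\delta_t(1-\delta_t)(z^{t/2}-z^{-t/2})^2}{(4q_a(0)q_a(1))^t}
\le\frac{1+\delta\bar\delta(\alpha^t-\alpha^{-t})^2}{[1+\delta\bar\delta(\alpha-\alpha^{-1})^2]^t}.
\]
The right side equals $\E\zeta^t/(\E\zeta)^t\le1$, where $\zeta$ takes the values $\alpha^2,\alpha^{-2},1$ with probabilities $\delta\bar\delta,\delta\bar\delta,1-2\delta\bar\delta$.

For $t>1$, there is a constant $c_t>0$ such that every positive definite $2\times2$ matrix $\sigma$ satisfies
\[
\tr\sigma^{1/t}=c_t\int_0^\infty\log(1+u\tr\sigma+u^2\det\sigma)\,u^{-1-1/t}\,du .
\]
Thus $\tr\sigma^{1/t}$ increases with both the trace and the determinant. The determinant of $\sigma_{a,b}$ is $\lambda^2/(4q_a(0)q_a(1))\le\lambda^2$ for every $b$. Its smallest trace over $b$ is $e^{\Lambda_a(1)}\le e^{\Lambda_1(1)}=1+\lambda^2$. Both bounds are attained at $a\equiv1$, where the eigenvalues are $1$ and $\lambda^2$. Therefore $\Lambda_a\le\Lambda_1$, and
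\[
\Lambda_1(t)=
\begin{cases}
t\log2+\log(\delta^{1+t}+\bar\delta^{1+t}),&t\le1,\\
t\log(1+\lambda^{2/t}),&t\ge1.
\end{cases}
\]

On $[0,1]$, the derivative $\Lambda_1'(t)=r(\delta_t)$ increases from $C$ to $R_1$, and $t\Lambda_1'(t)-\Lambda_1(t)=d_2(\delta_t\|\delta)$. On $[1,\infty)$, put $s_t:=\lambda^{2/t}/(1+\lambda^{2/t})$. There $\Lambda_1'(t)=h_2(s_t)$ increases from $R_2$ towards $\log2$, and $t\Lambda_1'(t)-\Lambda_1(t)=2s_t\log(1/\lambda)$. Moreover,
\[
R_1\le\log2-h_2(\delta_1)\le h_2(s_1)=R_2 .
\]
The first inequality is $d_2(\delta_1\|\delta)\ge0$. The second is Holevo's bound \cite{Holevo}: the information obtained by measuring a random pure state is at most the entropy of the average state. We apply it to the equiprobable unit vectors proportional to $(\bar\delta,\delta)$ and $(\delta,\bar\delta)$, measured in the standard basis. So $\Lambda_1$ is convex on $[0,\infty)$, and the formula for $E(R)$ is its Legendre transform.

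It remains to evaluate $J$. With $u=1/t$, the part $t\ge1$ of the infimum in $J_1$ is
\[
\inf_{0<u\le1}\big[\,2us\log(1/\lambda)+\log(1+\lambda^{2u})\,\big].
\]
For $s\le s_1$, it is attained at $u=1$ and equals $\beta-R+\log(1+\lambda^2)\le R_2$. For $s\ge s_1$, it equals $h_2(\min\{s,1/2\})\ge R_2$. The part $t\le1$ equals $\beta-E(R)$ when $R\le R_2$, and it is attained at $t=1$ when $R\ge R_1$. Combining the two parts gives the stated formulas.\hfill$\blacksquare$

\end{document}
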